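# On the Shape of Linear Regions in Deep ReLU Networks: A Combinatorial View

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear regions of a ReLU network are commonly thought to stay simple however deep the network is. A recently published theorem asserts that, for almost all weights, they have at most $2d$ facets on average, where $d$ is the input dimension. We show that this is false for every $d\ge3$, and we determine the correct bound. First, we prove that the average is at most $2L(d-2)+4$ for every network with $d\ge2$ inputs and $L$ hidden layers, whatever its widths and weights. Second, we construct open sets of fully connected networks that approach this value. The supremum is therefore exactly $2L(d-2)+4$. The same tools determine how much topology a given number of regions can carry. For binary classifiers and fixed $d$, the largest ratio of the $k$-th Betti number of a decision region to the number of linear regions is $\Theta(L^{\min(k,d-1-k)})$.

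## 1 Introduction

A ReLU network cuts its input space into convex polyhedra, on each of which it is affine. The number of these linear regions can grow exponentially with depth (Montúfar et al. 2014; Serra, Tjandraatmadja, and Ramalingam 2018). Their shape, in contrast, is believed to be insensitive to depth. The most basic question about shape is how many facets, or equivalently how many neighbors, a region can have on average.

One line of work studies this question directly. With one hidden layer, the regions come from a hyperplane arrangement in $\mathbb R^d$, and the average is less than $2d$ (Fukuda et al. 1991). Fan et al. (2023) observed that the regions of deep networks also have few facets. They gave bounds under additional assumptions, such as the absence of biases or a low-rank first layer. Gaines and Bi (2026, Theorem 3.4) state that the bound $2d$ holds for all depths and widths and for almost all weights. We will see that this statement already fails for three inputs and two hidden layers. Without it, we know of no earlier bound that covers all networks and is independent of the widths.

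A second line of work measures expressivity by the Betti numbers of decision regions (Bianchini and Scarselli 2014). For ReLU networks, Ergen and Grillo (2024) bound these numbers through the number of linear regions. With widths $w_1,\dots,w_L$, their bound for the intermediate Betti numbers has order $(\prod_l w_l)^{d^2}$, whereas the usual bound on the number of regions has order $(\prod_l w_l)^d$. This leaves open how large the Betti numbers of a network can be relative to its own number of regions.

We settle both questions. Our main result is that the supremum of the average number of facets is exactly $2L(d-2)+4$. Thus each additional layer is worth $2(d-2)$ facets. For the upper bound, we assign each facet to one of its two regions and control how the assignment changes when a layer is added. The counting and assignment steps adapt the analysis of one-inclusion graphs by Haussler, Littlestone, and Warmuth (1994). The exact constant comes from a new inequality that counts inherited facets together with newly created ones.

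For the lower bound, we build networks in which almost all regions have a prescribed shape. The construction uses the folding maps of Montúfar et al. (2014). Its thin cells are in the spirit of the high-genus surfaces of McMullen, Schulz, and Wills (1983) and the neighborly cubical polytopes of Joswig and Ziegler (2000).

Both arguments extend to cells of higher codimension. As a result, the Betti numbers of a decision region are at most linear in the number of regions, and we find the sharp power of $L$ in the coefficient.

Section 2 fixes notation. Section 3 proves the main result, Section 4 treats Betti numbers, and Section 5 lists the questions that remain.

## 2 Preliminaries

Write $y_+=\max(y,0)$. A network with input $x^0=x\in\mathbb R^d$ and $L$ hidden layers computes

$$z^l=W^lx^{l-1}+b^l,\qquad x^l=(z^l)_+,\qquad l=1,\dots,L.$$

Its outputs are affine functions of $x^L$. The coordinates of $z^l$ are the *pre-activations* of the units in layer $l$, and a unit is *active* where its pre-activation is positive. Our upper bounds assume nothing about the weights, so they cover convolution and average pooling. Their proofs also apply unchanged to networks with skip connections. Our lower bounds use the plain model above.

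A *cell* of $\mathcal C_l$ is a nonempty set of inputs obtained by prescribing the sign ($-$, $0$ or $+$) of every pre-activation in layers $1,\dots,l$. We put $\mathcal C_0=\{\mathbb R^d\}$. The following standard facts follow by induction on $l$; see Grigsby and Lindsey (2022).

- Each cell is a relatively open convex polyhedron, and the relative interiors of the faces of its closure are cells.
- The map $z^{l+1}$ is affine on the closure of each cell $F$ of $\mathcal C_l$. Hence $\mathcal C_{l+1}$ subdivides $F$ by a hyperplane arrangement.

The $d$-dimensional cells are the *linear regions*, or simply *regions*, as in Gaines and Bi (2026). Facets are taken to be relatively open. Let $N_k$ be the number of cells of codimension $k$ in $\mathcal C_L$, so that $N_0$ is the number of regions.

If we freeze the set of active units, every pre-activation becomes an affine function of $x$ whose coefficients depend continuously on the parameters. A cell is exactly the set where these frozen functions have its prescribed signs. An affine function that vanishes on an open set vanishes everywhere. Therefore *a region is determined by its set of active units*.

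We use Hall's marriage theorem in the following form, obtained by taking $c$ copies of each owner.

**Lemma 1.** *Suppose that each of finitely many objects has a finite nonempty set of allowed owners, and let $c$ be a nonnegative integer. Suppose that, for every set $T$ of owners, at most $c|T|$ objects have all their allowed owners in $T$. Then the objects can be assigned to allowed owners so that each owner receives at most $c$ of them.*

Finally, call a finite system of affine inequalities *stable* if its solution set is a full-dimensional simple polytope, each facet is defined by exactly one inequality, and the remaining inequalities are strict on the polytope. At each solution, the tight inequalities then have linearly independent gradients. Consequently, a sufficiently small change of the coefficients preserves stability and preserves the sets of inequalities that are tight on the faces.

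## 3 The Role of Depth in the Number of Facets

Every cell of codimension one is a facet of exactly two regions, which leads to the following definition.

**Definition 1.** The *average number of facets* of a network is $\Phi=2N_1/N_0$.

**Theorem 1.** *Let $d\ge2$ and $L\ge1$. Every network with $d$ inputs and $L$ hidden layers satisfies*

$$\Phi\le 2L(d-2)+4.$$

*Conversely, for every $\varepsilon>0$ there are widths, and a nonempty open set of parameters of the fully connected network with these widths, such that*

$$\Phi\ge(1-\varepsilon)\big(2L(d-2)+4\big).$$

The next two subsections prove the two parts.

### 3.1 Upper Bound

We first study the effect of one layer inside one cell. Let $P$ be a relatively open convex polyhedron of dimension $e$. Let $\mathcal A$ be a finite set of hyperplanes of its affine hull, each meeting $P$. They cut $P$ into relatively open cells, and we call the $e$-dimensional ones *chambers*. Some facets of $P$ may be *marked*.

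**Definition 2.** Let $T$ be a set of chambers. A cell inside $P$ is *surrounded* by $T$ if every chamber whose closure contains it belongs to $T$. Let $s_k(T)$ be the number of surrounded cells of codimension $k$ in $P$. Let $\mu(T)$ be the number of pairs $(C,F)$ such that $C\in T$, $F$ is a marked facet, and $\dim(\overline C\cap F)=e-1$.

The first part of the next lemma is a version, for sets of chambers, of the face inequality of Fukuda et al. (1991). The second part improves by $2|T|$ on the bound obtained by estimating its two terms separately.

**Lemma 2.** *For every set $T$ of chambers:*

1. *$s_k(T)\le\binom ek|T|$ for all $k\ge0$.*
2. *If $e\ge1$, $a\ge3$, and at most $a$ facets are marked, then*
$$s_1(T)+\mu(T)\le(a+e-2)|T|.$$

*Proof.* Suppose that $\mathcal A\neq\emptyset$, and choose $H\in\mathcal A$. Let $\mathcal A'=\mathcal A\setminus\{H\}$, and let $\mathcal A''$ be the arrangement that $\mathcal A'$ induces on $P\cap H$. Since $H$ meets $P$, it contains no facet of $P$. For each marked facet $F$ that meets $H$, mark the facet $F\cap H$ of $P\cap H$. This marks no more facets than before.

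Let $T'$ consist of the chambers of $\mathcal A'$ that contain a member of $T$. The chambers of $\mathcal A''$ are the sets $C'\cap H$, where $C'$ is a chamber of $\mathcal A'$ cut by $H$. Let $T''$ consist of those for which both halves of $C'$ belong to $T$. Then $|T|=|T'|+|T''|$. We claim that, for $k\ge1$,

$$s_k(T)\le s_k(T')+s_{k-1}(T'')+s_k(T''),\tag{1}$$

$$\mu(T)\le\mu(T')+\mu(T'').\tag{2}$$

For (1), let $G$ be a cell of codimension $k$ surrounded by $T$. If $G\subset H$, it has codimension $k-1$ in $P\cap H$. It is surrounded by $T''$, because $G\subset\overline{C'\cap H}$ implies that $G$ lies in the closures of both halves of $C'$. There are at most $s_{k-1}(T'')$ such cells.

Otherwise, $G$ lies in a cell $G'$ of $\mathcal A'$ of the same dimension. If $G'\subset\overline{C'}$, then the part of $C'$ on the same side of $H$ as $G$ has $G$ in its closure, and so belongs to $T$. Thus $G'$ is surrounded by $T'$.

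A given $G'$ arises at most twice, and twice only when $H$ cuts it into two surrounded halves. In that case $G'\cap H$ has codimension $k$ in $P\cap H$. If it lies in $\overline{C'\cap H}$, then $\overline{C'}$ meets $G'$ and hence contains it, so both halves of $C'$ belong to $T$. Therefore $G'\cap H$ is surrounded by $T''$. Different cells $G'$ give disjoint sets $G'\cap H$, and (1) follows.

For (2), send each pair $(C,F)$ to $(C',F)$, where $C'\in T'$ contains $C$. A pair $(C',F)$ arises twice only if both halves of $C'$ belong to $T$ and both of their closures meet $F$ in dimension $e-1$. The convex set $\overline{C'}\cap F$ then has points strictly on both sides of $H$, so it meets $H$ in dimension $e-2$. Since $\overline{C'}\cap H=\overline{C'\cap H}$, the pair $(C'\cap H,F\cap H)$ is counted by $\mu(T'')$. This pair determines $(C',F)$, and (2) follows.

We now use induction on $|\mathcal A|$, for all dimensions at once. Part 1 is immediate if $k=0$ or $\mathcal A=\emptyset$. Otherwise, (1) gives

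$$s_k(T)\le\binom ek|T'|+\left[\binom{e-1}{k-1}+\binom{e-1}{k}\right]|T''|=\binom ek|T|.$$

For part 2, we may assume $T\ne\emptyset$. If $e=1$, then $s_1(T)\le|T|-1$ and $\mu(T)\le2$. Their sum is at most $2|T|\le(a-1)|T|$. If $e\ge2$ and $\mathcal A=\emptyset$, the sum is at most $a\le a+e-2$. In the remaining case, (1), (2) and the induction hypothesis give

$$s_1(T)+\mu(T)\le(a+e-2)|T'|+|T''|+(a+e-3)|T''|=(a+e-2)|T|.\qquad\square$$

*Proof of the upper bound in Theorem 1.* First let $d\ge3$, and put $a_l=l(d-2)+2$. We show by induction on $l\ge1$ that the codimension-one cells of $\mathcal C_l$ can be assigned to adjacent regions, with at most $a_l$ cells per region. For $l=1$ we have $a_1=d$, and the claim follows from Lemma 2(1) and Lemma 1.

Suppose that an assignment for $\mathcal C_l$ is given. For each region $P$ of $\mathcal C_l$, mark the facets assigned to it, and consider the arrangement that layer $l+1$ induces on $P$. Each codimension-one cell $G$ of $\mathcal C_{l+1}$ is of one of two kinds.

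- It lies inside a region $P$ of $\mathcal C_l$. Its allowed owners are the two adjacent chambers of $P$.
- It lies in a codimension-one cell $F$ of $\mathcal C_l$, which is marked in exactly one region $P$. Then $G$ is the facet, in the affine hull of $F$, of a chamber $C$ of $P$. Its only allowed owner is $C$, and the pair $(C,F)$ determines $G$.

For a set $T$ of chambers of $P$, at most $s_1(T)+\mu(T)$ cells have all their allowed owners in $T$. Since $a_l\ge3$, Lemma 2(2) bounds this number by $(a_l+d-2)|T|=a_{l+1}|T|$. Applying Lemma 1 in each $P$ completes the induction. Hence $N_1\le a_LN_0$, as required.

For $d=2$, add the units one at a time, in the order of their layers. A new vertex appears only inside an existing edge on which the new pre-activation changes sign. The zero set then enters both adjacent regions, so the new vertex has degree four. Degrees never decrease, and therefore $4N_2\le2N_1$. Euler's relation $N_0-N_1+N_2=1$ now gives $N_1<2N_0$. $\square$

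Thus no choice of widths can make the regions complicated on average. We next show that depth can.

### 3.2 Lower Bound

The construction prescribes the whole combinatorial type of almost every region.

**Theorem 2.** *Let $d=n+r$ with $n,r\ge1$, let $L\ge2$, and put $q=n+(L-1)r$. Let $\ell_1,\dots,\ell_q$ be affine functions on $\mathbb R^n$, with $\ell_j(u)=u_j$ for $j\le n$. Suppose that the system*

$$0\le\ell_j(u)\le1,\qquad j=1,\dots,q,$$

*is stable, and call its solution set $Q$. For every $\varepsilon>0$, there is a fully connected architecture with $d$ inputs and $L$ hidden layers, and a nonempty open set of its parameters, for which at least a $1-\varepsilon$ fraction of the regions have closures combinatorially equivalent to $Q\times[0,1]^r$.*

*Proof.* Put $m=q+r=n+Lr$. We first choose a large even integer $M$, and then a large real number $\Lambda$.

**The network.** Define

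$$\tau(y)=y_++2\sum_{\nu=1}^{M-1}(-1)^\nu(y-\nu)_++(y-M)_+.$$

On $[0,M]$, this is the distance to the nearest even integer, and elsewhere it is zero. Set

$$u=(\tau(x_1),\dots,\tau(x_n)),\qquad p=\sum_{i=1}^d\big[(-1-x_i)_++(x_i-M)_+\big].$$

Define functions $y_1,\dots,y_m$ of $x$ by $y_j=x_j$ for $j\le d$, and

$$y_{j+r}=\Lambda\big(\tau(y_j)-\ell_j(u)\big)-p,\qquad n<j\le q.\tag{3}$$

The first layer has pre-activations $x_i-\nu$ and $-1-x_i$, for $1\le i\le d$ and $\nu=0,\dots,M$. Each layer $l\ge2$ has pre-activations

$$y_j-\nu,\qquad n+(l-1)r<j\le n+lr,\quad \nu=0,\dots,M,$$

together with $n+1$ *relay units*, whose pre-activations are $1+p$ and $1+p+u_i$ for $i\le n$.

The relay units are always active. Hence $p$ and $u$ are affine functions of the outputs of any one layer. Each $\tau(y_j)$ is a linear function of the outputs of the layer containing the units $y_j-\nu$. By (3), every layer therefore reads only the preceding one.

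**The shape of the regions.** For $\alpha\in\{0,\dots,M-1\}^m$, let

$$P_\alpha=\{x:\alpha_j\le y_j(x)\le\alpha_j+1\text{ for all }j\}.$$

On this set $p=0$. Put $g_j(t)=\alpha_j+t$ if $\alpha_j$ is even, and $g_j(t)=\alpha_j+1-t$ if $\alpha_j$ is odd. On $P_\alpha$, the numbers $t_j=\tau(y_j)$ satisfy $y_j=g_j(t_j)$. So (3) becomes

$$t_j=\ell_j(t_1,\dots,t_n)+\Lambda^{-1}g_{j+r}(t_{j+r}),\qquad n<j\le q.\tag{4}$$

Conversely, let $t\in[0,1]^m$ solve (4), and put $x=(g_1(t_1),\dots,g_d(t_d))$. Induction on $j$ gives $y_j(x)=g_j(t_j)$ for every $j$. Thus $t\mapsto x$ is an affine bijection from the solutions of (4) in $[0,1]^m$ onto $P_\alpha$.

Solve (4) downward from $j=q$, using $t_1,\dots,t_n,t_{q+1},\dots,t_m$ as the $d$ free variables. Each remaining $t_j$ is an affine function of these variables, and its coefficients tend to those of $\ell_j$ as $\Lambda\to\infty$. The system $0\le t_j\le1$ therefore tends to a stable system for $Q\times[0,1]^r$.

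Fix $\Lambda$ so large that all $M^m$ systems are stable and have this combinatorial type. The interior of $P_\alpha$ is then given by $\alpha_j<y_j<\alpha_j+1$ for all $j$. These conditions amount to prescribing the signs of all units. We have therefore found $M^m$ distinct regions of the required type.

Now freeze the active units of one such region. Its defining inequalities are the $2m$ inequalities above, together with others that are strict on $P_\alpha$. They form a stable system. Hence all $M^m$ regions keep their combinatorial type under every sufficiently small perturbation of the parameters, including the weights that we set to zero.

**The number of regions.** The functions $\tau$ and $u$ are bounded, while $p$ grows linearly in $\|x\|$. So there are $\kappa>0$ and a closed ball $B$ with two properties. Every relay pre-activation is at least $\kappa(1+\|x\|)$ everywhere. Outside $B$, every $y_j-\nu$ with $j>d$ is at most $-\kappa(1+\|x\|)$.

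By induction over the layers, a perturbation changes each pre-activation by at most $\eta(1+\|x\|)$, where $\eta$ tends to zero with the size of the perturbation. For small perturbations, the relay units thus remain active everywhere, and outside $B$ only the signs in the first layer vary. That layer has $d(M+2)$ units, so at most $(dM+2d+1)^d$ regions meet the complement of $B$.

Inside $B$, for each $j$, the perturbed versions of $y_j,y_j-1,\dots,y_j-M$ remain strictly decreasing. Their active units form an initial segment, for which there are $M+2$ choices. For $j\le d$, the unit $-1-x_j$ can be active only when this segment is empty, which adds one choice. Since a region is determined by its active units,

$$N_0\le(M+3)^m+(dM+2d+1)^d.\tag{5}$$

As $m>d$, the right side is $(1+o(1))M^m$ when $M\to\infty$. It does not depend on $\Lambda$, so we can choose $M$ at the outset to ensure $M^m\ge(1-\varepsilon)N_0$. $\square$

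*Proof of the lower bound in Theorem 1.* Suppose that $d\ge3$ and $L\ge2$. Take $n=2$ and $r=d-2$, and let $Q$ be a regular $2q$-gon. Let $\ell_j$ take the values $0$ and $1$ on its $j$-th pair of opposite sides, and use $\ell_1,\ell_2$ as coordinates. The resulting system is stable. The polytope $Q\times[0,1]^{d-2}$ has

$$2q+2(d-2)=2L(d-2)+4$$

facets, so Theorem 2 gives the claim.

If $d=2$ or $L=1$, the claimed value is $2d$. Use $w$ hyperplanes in general position in the first layer, and negative weights and biases in all later layers. These are open conditions, and the later layers create no cells. As $w\to\infty$, we have $N_0\sim w^d/d!$ and $N_1\sim w^d/(d-1)!$, so $\Phi\to2d$. $\square$

### 3.3 Discussions

The case $d=3$, $L=2$ is easy to picture. The first layer makes a grid of unit cubes. With $\ell_3(u)=u_1+u_2-\frac12$, the second layer cuts along many closely spaced level sets of

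$$\tau(x_3)-\tau(x_1)-\tau(x_2)+\tfrac12$$

near level zero. Each level set meets each cube in a hexagon, so almost all regions are hexagonal prisms, with eight facets. For $M=200$, the hidden layers have widths $606$ and $204$, and (5) gives

$$\Phi\ge\frac{8\cdot200^4}{203^4+607^3}>6.6>2d.$$

This holds on an open set of parameters. Hence the bound $2d$ cannot be restored by excluding a set of measure zero.

The example also explains why the induction of Gaines and Bi (2026) does not go through. It applies the bound for dimension $d-1$ to the zero set of a unit. This is valid for a hyperplane. Here, however, the zero set is a surface of high genus, tiled by hexagons that meet four at a vertex, and the planar bound of four sides per tile does not apply.

Moderate widths suffice. For $n=2$, inequality (5) gives $N_0/M^m\le \exp(3m/M)+9d^2(3d/M)^{d-2}$. We can thus take $M=O(m/\varepsilon)$, which gives width $O(d^2L/\varepsilon)$. Theorem 1 concerns the worst case, and it is consistent with the small averages observed in trained networks.

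## 4 Topology of Decision Regions

The example above suggests that the regions of a deeper network can also carry more topology. To measure this, we first count cells of every codimension.

### 4.1 Cells of Higher Codimension

The following theorem extends the inequality of Fukuda et al. (1991), which is the case $L=1$.

**Theorem 3.** *Every network with $d$ inputs and $L$ hidden layers satisfies*

$$N_k\le\binom dkL^kN_0,\qquad 0\le k\le d.$$

*In particular, it has at most $(L+1)^dN_0$ cells in total.*

*Proof.* We assign each cell of $\mathcal C_l$ to a region whose closure contains it, so that each region receives at most $\binom dkl^k$ cells of codimension $k$. This is trivial for $l=0$, with the convention $0^0=1$.

Given an assignment for $\mathcal C_l$, let $F$ be a cell of codimension $i$ with owner $P$. Layer $l+1$ induces an arrangement on $F$. By Lemmas 1 and 2(1), its cells of codimension $j$ in $F$ can be assigned to incident chambers of $F$, with at most $\binom{d-i}{j}$ per chamber.

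Pass each chamber $D$ of $F$, together with the cells assigned to it, to a region $C\subset P$ of $\mathcal C_{l+1}$ with $D\subset\overline C$. Such a region exists, because the closures of the regions inside $P$ cover $\overline P$ and are unions of cells.

A region $C$ receives at most one chamber of $F$. Indeed, some pre-activation has strictly opposite signs on any two chambers of $F$, whereas no pre-activation takes both signs on $\overline C$. The number of cells of codimension $k$ that $C$ receives is therefore at most

$$\sum_{i=0}^k\binom di l^i\binom{d-i}{k-i}=\binom dk(l+1)^k.\qquad\square$$

### 4.2 Betti Numbers

For a classifier with outputs $f_1,\dots,f_K$, where $K\ge2$, the decision region of class $c$ is

$$S=\{x:f_c(x)\ge f_{c'}(x)\text{ for all }c'\ne c\}.$$

For $K=2$, this is $\{f\ge0\}$ for a single output $f$. We write $\beta_k$ for the $k$-th Betti number over $\mathbb Q$.

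We use the nerve theorem: a finite union of closed convex polyhedra is homotopy equivalent to its nerve. We also use three standard consequences of Poincaré duality, Alexander duality and the Mayer–Vietoris sequence (Hatcher 2002).

- **(T1)** For open $U\subset\mathbb R^d$, we have $\beta_k(U)=\dim H_c^{d-k}(U)$, where $H_c$ is cohomology with compact supports.
- **(T2)** For a compact polyhedral set $X\subset\mathbb R^d$ and $0\le k<d$, we have $\beta_k(X)\le\beta_{d-1-k}(\mathbb R^d\setminus X)$.
- **(T3)** For finitely many open sets $U_s$, we have $\beta_j(\bigcup_sU_s)\le\sum_{i=0}^j\sum_{|I|=i+1}\beta_{j-i}(\bigcap_{s\in I}U_s)$.

**Theorem 4.** *For every network with $d$ inputs, $L$ hidden layers and $K$ classes, every decision region $S$, and $0\le k<d$,*

$$\beta_k(S)\le N_0\cdot\min\left\{\binom dkL^k,\ \binom{K+2d}{d-k}L^{d-1-k}\right\}.$$

*Proof.* Call a set *cellwise convex* if its intersection with every cell is convex. Let $U$ be open and cellwise convex. Its nonempty intersection with a cell $F$ is homeomorphic to $\mathbb R^{\dim F}$. The compactly supported cohomology of this piece is one-dimensional and lies in degree $\dim F$. Filter $U$ by the dimension of the cells. The long exact sequences of the filtration give $\dim H_c^{d-k}(U)\le N_k$, and so, by (T1),

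$$\beta_k(U)\le N_k.\tag{6}$$

The convex polyhedra $S\cap\overline F$ cover $S$. Choose a closed $d$-simplex $\Delta$ that meets every nonempty intersection of these sets, and put $X=S\cap\Delta$. Intersecting with $\Delta$ does not change the nerve, so $X$ and $S$ have the same Betti numbers.

The function $g=\min_{c'\ne c}(f_c-f_{c'})$ is concave on each cell. Hence the open set

$$U_\delta=\{x:g(x)>-\delta,\ \operatorname{dist}(x,\Delta)<\delta\}$$

is cellwise convex and contains $X$. The compact polyhedral set $X$ is a retract of an open neighborhood. By compactness, that neighborhood contains $U_\delta$ for small $\delta>0$. Thus $X$ is a retract of $U_\delta$, and (6) gives

$$\beta_k(S)\le N_k.\tag{7}$$

Together with Theorem 3, this proves the first bound.

For the second bound, put $j=d-1-k$. The complement of $X$ is the union of the $K-1$ sets $\{f_c<f_{c'}\}$ and $d+1$ open half-spaces. These sets and all their intersections are open and cellwise convex. By (T2), (T3), (6) and Theorem 3,

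$$\beta_k(S)\le\sum_{i=0}^j\binom{K+d}{i+1}\binom d{j-i}L^{j-i}N_0\le\binom{K+2d}{j+1}L^jN_0.\qquad\square$$

In particular, the Betti numbers of a decision region sum to at most $(L+1)^dN_0$, regardless of the widths and the number of classes. The next theorem shows that the power of $L$ in Theorem 4 is optimal for every $k$.

**Theorem 5.** *For each $d$ there is $c_d>0$ such that, for all $L\ge1$ and $0\le k<d$, some binary classifier with $d$ inputs and $L$ hidden layers satisfies*

$$\beta_k(S)\ge c_d\,L^{\min(k,d-1-k)}N_0.$$

*Proof.* The set $\{|x_1|+\dots+|x_{k+1}|\ge1\}$ has $\beta_k\ge1$. It is realized at any depth with $N_0=2^{k+1}$, by passing $1+\sum_{i\le k+1}|x_i|$ through the later layers. This handles the case $\min(k,d-1-k)=0$ and any bounded range of $L$. We may therefore assume that this minimum is positive and that $L$ is large.

**The case $d=2k+1$.** Put $n=2k$, $r=1$ and $m=n+L$. Let $Q$ be the simple $n$-polytope dual to the cyclic polytope with $m$ vertices. Its nonempty faces $F$, including $Q$ itself, satisfy

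$$\sum_Fs^{\dim F}=\sum_{i=0}^nh_i(s+1)^i,\qquad h_i=h_{n-i}=\binom{L-1+i}{i}\quad(0\le i\le k);\tag{8}$$

see Ziegler (1995, Chapter 8).

Describe $Q$ by facet inequalities $\ell_1,\dots,\ell_m\ge0$, scaled so that every $\ell_j$ is less than $1$ on $Q$. Let the first $n$ facets share a vertex, and use their functions as coordinates. Build the network in the proof of Theorem 2 from $\ell_1,\dots,\ell_{m-1}$, and give it the output

$$f=\tau(y_m)-\ell_m(u).$$

The proof of (5) applies to arbitrary affine functions $\ell_j$. So we can choose $M$ such that $N_0\le2(M-2)^m$ for every $\Lambda$.

Let $Z=\{f=0\}$. The set $Z\cap P_\alpha$ is described by $t\in[0,1]^m$, the equations (4), and $t_m=\ell_m(t_1,\dots,t_n)$. Solving downward expresses every $t_j$ as an affine function of $t_1,\dots,t_n$ that tends to $\ell_j$ as $\Lambda\to\infty$. By stability, for large $\Lambda$ each $Z\cap P_\alpha$ is a combinatorial copy of $Q$. Its facets are given by $t_j=0$, and $t_j<1$ holds throughout.

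For $v\in\{2,4,\dots,M-2\}^m$, define

$$Z_v=Z\cap\{x:|y_j(x)-v_j|\le1\text{ for all }j\}.$$

On this set, $|y_j-v_j|=t_j<1$. Hence the sets $Z_v$ are disjoint, compact and open in $Z$. Each consists of $2^m$ copies of $Q$ glued along corresponding facets. This is the reflection construction known as the real moment-angle manifold of $Q$ (Davis and Januszkiewicz 1991).

We need only its Euler characteristic. Decompose $Z_v$ according to the signs of the functions $y_j-v_j$. A face $F$ of $Q$ forces $n-\dim F$ of these signs to be zero and leaves two choices for each of the others. It thus contributes $2^{m-n+\dim F}$ open cells of dimension $\dim F$. By (8),

$$|\chi(Z_v)|=2^{m-n}\Big|\sum_{i=0}^n(-1)^ih_i\Big|=2^{m-n}\Big(\frac{L^k}{k!}+O_k(L^{k-1})\Big).$$

There are $(M/2-1)^m$ choices of $v$. Consequently,

$$\sum_i\beta_i(Z)\ge\sum_v|\chi(Z_v)|\ge\frac{N_0}{2^{n+1}}\Big(\frac{L^k}{k!}-O_k(L^{k-1})\Big).$$

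Let $S^\pm=\{\pm f\ge0\}$. These polyhedral sets have union $\mathbb R^d$ and intersection $Z$, so the Mayer–Vietoris sequence gives $\beta_i(Z)\le\beta_i(S^+)+\beta_i(S^-)$. The terms with $i\ge d$ vanish. By Theorem 4, the other terms with $i\ne k$ sum to $O_k(L^{k-1})N_0$. For large $L$, one of $S^+$ and $S^-$ therefore has $\beta_k=\Omega_k(L^kN_0)$.

**The general case.** Put $j=\min(k,d-1-k)$, and start from the example on $\mathbb R^{2j+1}$. If $k=j$, add unused inputs. This changes neither $N_0$ nor the Betti numbers.

If $k>j$, add an input $\xi$ and replace $f(x)$ by $f(x)+|\xi|$. This takes two more units in the first layer and a relay unit $1+|\xi|$ in each later layer, and it doubles $N_0$. The new decision region is the union of the two contractible sets

$$\{(x,\xi):\pm\xi\ge\max(0,-f(x))\},$$

whose intersection is $S\times\{0\}$. By Mayer–Vietoris, its $(i+1)$-st Betti number equals $\beta_i(S)$ for $i\ge1$. After $k-j$ such steps, the input dimension is $k+j+1=d$, the large Betti number lies in degree $k$, and $N_0$ has grown by a factor of at most $2^d$. $\square$

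By (7), Theorem 5 also shows that the factor $L^k$ in Theorem 3 has the right order whenever $k\le(d-1)/2$. In three dimensions, the results say that the number of components and cavities per linear region is bounded by a constant, while the number of tunnels per region can grow linearly with depth.

## 5 Conclusion and Future Work

For $d\ge2$, the supremum of the average number of facets of a linear region is exactly $2L(d-2)+4$, and it is approached on open sets of parameters. The bound $2d$ is valid precisely when $L=1$ or $d=2$. For binary classifiers in fixed dimension, the largest $k$-th Betti number per region has order $L^{\min(k,d-1-k)}$. Both quantities are bounded independently of the widths.

Several questions remain. We have not determined the optimal constants in Theorem 3 for $k\ge2$, or its optimal power of $L$ for general $k>(d-1)/2$. Max-pooling and maxout layers do not subdivide cells by hyperplane arrangements, and so need a replacement for Lemma 2. It would also be useful to identify conditions on initialization or training under which the average number of facets stays near $2d$.

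## References

Bianchini, M., and Scarselli, F. 2014. On the complexity of neural network classifiers: A comparison between shallow and deep architectures. *IEEE Transactions on Neural Networks and Learning Systems* 25(8).

Davis, M. W., and Januszkiewicz, T. 1991. Convex polytopes, Coxeter orbifolds and torus actions. *Duke Mathematical Journal* 62(2).

Ergen, E., and Grillo, M. 2024. Topological expressivity of ReLU neural networks. In *COLT*. arXiv:2310.11130.

Fan, F.-L., et al. 2023. Deep ReLU networks have surprisingly simple polytopes. arXiv:2305.09145.

Fukuda, K.; Saito, S.; Tamura, A.; and Tokuyama, T. 1991. Bounding the number of $k$-faces in arrangements of hyperplanes. *Discrete Applied Mathematics* 31(2).

Gaines, B. B., and Bi, J. 2026. Characterizing the discrete geometry of ReLU networks. In *ICLR*. arXiv:2606.07728.

Grigsby, J. E., and Lindsey, K. 2022. On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. *SIAM Journal on Applied Algebra and Geometry* 6(2).

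Hatcher, A. 2002. *Algebraic Topology*. Cambridge University Press.

Haussler, D.; Littlestone, N.; and Warmuth, M. K. 1994. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation* 115(2).

Joswig, M., and Ziegler, G. M. 2000. Neighborly cubical polytopes. *Discrete & Computational Geometry* 24.

McMullen, P.; Schulz, C.; and Wills, J. M. 1983. Polyhedral 2-manifolds in $E^3$ with unusually large genus. *Israel Journal of Mathematics* 46.

Montúfar, G.; Pascanu, R.; Cho, K.; and Bengio, Y. 2014. On the number of linear regions of deep neural networks. In *NIPS*.

Serra, T.; Tjandraatmadja, C.; and Ramalingam, S. 2018. Bounding and counting linear regions of deep neural networks. In *ICML*.

Ziegler, G. M. 1995. *Lectures on Polytopes*. Springer.
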